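\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Hol}{\mathcal H^\alpha}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{Budgeted Exchange Policy Optimization: Optimal Iteration Complexity for Semi-Infinite Safe Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In semi-infinite safe reinforcement learning (SI-safe RL), a policy must respect one constraint for every point of an $m$-dimensional index set. Exchange policy optimization (EPO) reaches at least the optimal return, with violation at most $\eta$, in $O(\eta^{-2})$ iterations, provided that its iterates satisfy local second-order conditions.
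We propose a budgeted exchange method that needs no such conditions, and we show that its iteration complexity is optimal. For an arbitrary state space, a finite action set $\mathcal A$, and costs of H\"older smoothness $\alpha>0$ in the index, it gives the same guarantee after
\[
O\left(\left(\frac{\log|\mathcal A|}{(1-\gamma)^3\eta^2}\right)^{m/(m+2\alpha)}\right)
\]
iterations, with a constant depending only on $m$ and $\alpha$. Each iteration needs one convex subproblem with finitely many constraints and adds at most one violated constraint, which may be arbitrary. A lower bound for all exchange methods matches this bound up to a constant, jointly in the tolerance, the horizon and the number of actions. We also treat continuous actions, and for strongly concave objectives we improve the known $O(\eta^{-1})$ bound to $O(\eta^{-m/(m+2\alpha)})$.
\end{abstract}

\section{Introduction}

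Safe reinforcement learning (RL) maximizes a return subject to bounds on expected cumulative costs \citep{altman}. In some applications the bounds form a continuum. A pollution limit, for instance, applies at every location of a region. This leads to semi-infinite safe RL (SI-safe RL), where the constraints are indexed by a set $Y\subset\R^m$ \citep{sicmdp}.

Exchange methods handle such problems through a finite working set. They solve the problem on that set, search $Y$ for a constraint violated by more than a tolerance $\eta$, and update the set. Every iteration costs a policy optimization and a search over $Y$, so the number of iterations is the basic measure of their efficiency.

\citet{epo} developed this approach for RL under the name exchange policy optimization (EPO). Their main theorem bounds the number of iterations by $2L^2(J_{\max}-J^\star)/(\mu\eta^2)$. Here $L$ is a Lipschitz constant of the constraints in the policy parameter, $J_{\max}$ and $J^\star$ are the unconstrained and constrained optima, and $\mu$ is a lower bound on the curvature of the Lagrangians. The theorem requires bounded iterates, a positive definite Lagrangian Hessian at every iterate, and that each iterate stay in the region of curvature around its predecessor. These are conditions on the run, and the model does not guarantee them. The bound also gains nothing from the low dimension of $Y$. A packing argument does use this dimension and gives $O(\eta^{-m})$ iterations for Lipschitz data \citep{hu,sicmdp}, but this is no better once $m\ge2$.

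We show that neither exponent is optimal. Our method, budgeted exchange policy optimization (BEPO), adds a single convex constraint to the subproblem. This constraint charges the policy for low entropy and for small safety margins, and the allowed charge grows by one at each iteration. The contributions are the following.

\begin{itemize}
\item BEPO returns a policy with return at least $J^\star$ and violation at most $\eta$, with no curvature assumption and no Slater condition. For $\alpha$-smooth costs it takes $O(\eta^{-2m/(m+2\alpha)})$ iterations, independently of the state space (Theorem~\ref{thm:main}). The exponent is strictly smaller than both $2$ and $m/\alpha$. For Lipschitz costs on a planar region it is $1$, where both earlier bounds give $2$.
\item For strongly concave objectives, restarts reduce the count to $O(\eta^{-m/(m+2\alpha)})$ (Corollary~\ref{cor:strong}).
\item For finite action sets, Theorem~\ref{thm:main} is sharp up to a constant for every $m$ and $\alpha$. The lower bound applies to the final working set of any exchange or discretization method, and to the number of queries of any deterministic algorithm (Theorem~\ref{thm:lower}).
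\end{itemize}

Section~2 discusses earlier work. Section~3 contains the model, the algorithm, its analysis and its implementation. Section~4 evaluates the bounds on two benchmark tasks, and Section~5 concludes.

\section{Related Work}

The semi-infinitely constrained MDP is due to \citet{sicmdp}. They prove $O(\eta^{-m})$ iterations for a tabular exchange method, and $\widetilde O(\eta^{-2}(1-\gamma)^{-6})$ iterations for SI-CPO, whose iterations are cheaper policy-gradient steps. EPO \citep{epo} builds on the exchange method of \citet{zwl}. We keep its detection rule and its output guarantee, and we change its subproblem.

In convex semi-infinite programming (SIP), \citet{cerulli} and \citet{oustry} view the cutting-plane method as a Frank--Wolfe method on the dual. This gives $O(\eta^{-1})$ iterations under strong convexity and a Slater condition, when a nearly most violated constraint is added. The RL objective is linear in the occupancy measure, so these results apply only after regularization. Central cutting-plane methods \citep{kortanek} keep one safety margin for all constraints. The inscribed-ellipsoid and volumetric methods \citep{tke,vaidya} depend logarithmically on $\eta$ but linearly on the number of variables, which is infinite for a general state space.

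The closest recent work concerns the oracle complexity of Lipschitz convex minimization. \citet{bullins} bound it by a sequential fat-shattering dimension, using a strategy with exponential running time. \citet{stable} give efficient algorithms for $\ell_p/\ell_q$ geometries. For a Sobolev ball of smoothness at most $m/2$, \citet{bullins} obtain the same exponent as ours up to logarithmic factors. Their general theorem may well give such a query bound in our setting when $\alpha\le m/2$. Our bound has no logarithmic factors and also covers $\alpha>m/2$, where the count is $o(\eta^{-1})$ and so lies beyond their regret-based rates. It uses one explicit convex program per query and loses nothing in the objective.

Several ingredients are borrowed. Counting corrective steps by entropy and Pinsker's inequality is familiar from boosting \citep{warmuth}, and the convexity of conditional entropy in the occupancy measure appears in \citet{neu}. The determinant in Lemma~\ref{lem:local} adapts the potentials of \citet{tke} and \citet{vaidya}. The rate $n^{-1/2-\alpha/m}$ is known for $n$-term approximation from smoothly parameterized dictionaries \citep{makovoz,siegel}. Our lower bound combines bump functions with a random-sign construction in the spirit of \citet{klein}. To our knowledge, the growing budget and the multiscale penalties of Lemmas~\ref{lem:cover} and~\ref{lem:smooth} are new.

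\section{SI-safe RL Model and Budgeted Exchange Method}

The model consists of Borel state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel, an initial distribution, a discount factor $\gamma\in(0,1)$, a bounded reward $r$, costs $c_y$ with $|c_y|\le1$, and thresholds $u_y$ for $y\in Y$. The occupancy measure of a policy $\pi$ is
\[
x(Z)=\sum_{t\ge0}\gamma^t\,\mathbb P_\pi\big((s_t,a_t)\in Z\big).
\]
We use two standard facts. The occupancy measures form a convex set $\X$. Each $x\in\X$ is generated by the stationary policy $\pi_x$, the conditional law of $a$ given $s$ under $x$. We therefore identify policies with points of $\X$, and the problem reads
\begin{equation}\label{eq:problem}
J^\star=\sup_{x\in\X}\ J(x):=\int r\,dx\qquad\text{s.t.}\quad g_y(x):=\int c_y\,dx-u_y\le0\quad\forall y\in Y.
\end{equation}
We call $x$ \emph{$\eta$-feasible} if $g_y(x)\le\eta$ for all $y$. For $E\subset Y$, let $\F(E)=\{x\in\X:g_y(x)\le0\ \forall y\in E\}$. Given $x$, the \emph{detector} accepts it if it is $\eta$-feasible. Otherwise it returns an arbitrary $y$ with $g_y(x)>\eta$.

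For $\alpha>0$ put $p=\lceil\alpha\rceil-1$. Let $\Hol$ be the set of functions on $[0,1]^m$ whose partial derivatives of orders $0,\dots,p$ are bounded by $1$ and satisfy $|\partial^\beta f(y)-\partial^\beta f(z)|\le\|y-z\|_\infty^{\alpha-p}$ for $|\beta|=p$. The costs are \emph{$\alpha$-smooth} if $Y\subset[0,1]^m$, they are defined for all $y\in[0,1]^m$, and $y\mapsto c_y(s,a)$ lies in $\Hol$ for every $(s,a)$. The case $\alpha=1$ is Lipschitz continuity. Other bounded domains and constants reduce to these by rescaling. No regularity of $u$ is needed.

\subsection{Algorithm Description}

BEPO uses a regularizer $R\ge0$, a bound $D$ on its size, and a penalty $\Psi_E$ that discourages small margins on the working set $E$. For a finite action set, $R$ is a relative entropy. We first state what is required of the penalty.

A \emph{cut} is a tuple $(E,x,y,x')$ with $E$ finite, $x\in\F(E)$, $g_y(x)>\eta$ and $x'\in\F(E\cup\{y\})$. Throughout, $\bar x=(x+x')/2$. A family of functions $f_E:\F(E)\to[0,\infty)$ is \emph{regular} if each $f_E$ is convex and $f_E\le f_{E'}$ on $\F(E')$ whenever $E\subset E'$. Its \emph{gap} at a cut is
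\[
G[f]=\tfrac12\big(f_E(x)+f_{E\cup\{y\}}(x')\big)-f_E(\bar x).
\]
The gap is additive in $f$ and nonnegative for regular families. A \emph{penalty of radius $\rho$ and height $\bar\Psi$} is a regular family with $\Psi_E\le\bar\Psi$ such that $G[\Psi]\ge1$ at every cut with $\|x-x'\|\le\rho$. The norm is specified in Assumption~\ref{ass} below.

The subproblem with working set $E$ and budget $k$ is
\[
P(E,k):\qquad\max_{x\in\F(E)}J(x)\quad\text{s.t.}\quad\Phi_E(x):=\frac{8R(x)}{\rho^2}+\Psi_E(x)\le k.
\]
Let $W(E,k)$ be its value, with $W=-\infty$ if it is infeasible. Without the budget constraint, this is the subproblem $P(E)$ of EPO.

\begin{algorithm}[ht]
\caption{Budgeted Exchange Policy Optimization (BEPO)}\label{alg}
\begin{algorithmic}[1]
\State Set $E_0=\emptyset$ and $K=1+\lceil 8D/\rho^2+\bar\Psi\rceil$.
\For{$k=0,\dots,K-1$}
\State Set $\bar E_{k+1}=E_k$.
\If{$P(E_k,k)$ is feasible}
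\State Solve it to obtain $x_k$, and call the detector at $x_k$.
\State If $x_k$ is accepted, set $\hat x=x_k$.
\State If an index $y_{k+1}$ is returned, set $\bar E_{k+1}=E_k\cup\{y_{k+1}\}$.
\EndIf
\State Choose any $E_{k+1}\subset\bar E_{k+1}$ with $W(E_{k+1},k)=W(\bar E_{k+1},k)$.
\EndFor
\State \Return the last accepted point $\hat x$.
\end{algorithmic}
\end{algorithm}

Deletion is optional, since $E_{k+1}=\bar E_{k+1}$ is always allowed. An acceptance does not stop the method, because a larger budget may permit a larger return.

\subsection{Convergence Analysis}

For two points $x,x'$ we write $\Delta(z)=g_z(x)-g_z(x')$. We use $|\cdot|$ for the Euclidean norm. The letters $c$ and $C$, when they do not denote costs, are positive constants depending only on $m$ and $\alpha$. The analysis uses only the following properties.

\begin{assumption}\label{ass}\leavevmode\\
\textup{(H1)} The set $\X$ is convex, $J$ is concave and bounded above, and each $g_y$ is affine. For some seminorm, $|\Delta(y)|\le\|x-x'\|$ for all $x,x',y$.\\
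\textup{(H2)} The function $R:\X\to[0,\infty)$ satisfies $R(\bar x)\le\frac12(R(x)+R(x'))-\frac18\|x-x'\|^2$. The number $D>0$ satisfies $J^\star=\sup\{J(x):x\in\F(Y),\,R(x)\le D\}>-\infty$.\\
\textup{(H3)} For some $\delta\ge0$, whenever $P(E_k,k)$ is feasible, $x_k$ is feasible for it and $J(x_k)\ge W(E_k,k)-\delta$.
\end{assumption}

We call the \emph{constraints $\alpha$-smooth} if $Y\subset[0,1]^m$ and $\Delta$ always extends to a function in $\|x-x'\|\,\Hol$. Let $N(\epsilon)$ be the least size of a partition of $Y$ such that $|\Delta(y)-\Delta(z)|\le\epsilon\|x-x'\|$ for all $x,x'$ whenever $y$ and $z$ share a cell.

\begin{remark}
With $\delta=0$, (H3) is the counterpart of assumption (A1) of \citet{epo}, that subproblems are solved optimally. Like them, we take the policy class to be unrestricted. Their assumptions (A2)--(A4) on the iterates are not needed, because (H1) and (H2) follow from the model, as the next lemma shows.
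\end{remark}

\begin{lemma}\label{lem:entropy}
Let $2\le|\mathcal A|<\infty$ and let \eqref{eq:problem} be feasible. Then (H1) and (H2) hold with $\|x-x'\|=|x-x'|(\mathcal S\times\mathcal A)$ and
\[
R(x)=\frac1{(1-\gamma)^2}\int\KL\big(\pi_x(\cdot|s)\,\|\,\mathrm{Unif}(\mathcal A)\big)\,dx,\qquad D=\frac{\log|\mathcal A|}{(1-\gamma)^3}.
\]
If the costs are $\alpha$-smooth, so are the constraints.
\end{lemma}
\begin{proof}
Property (H1) and the last claim follow from $\Delta(y)=\int c_y\,d(x-x')$, by differentiating under the integral. Also $0\le R\le D$ on $\X$.

Put $I(x)=\int\KL(\pi_x(\cdot|s)\|\pi_{\bar x}(\cdot|s))\,dx$, and define $I(x')$ likewise. Splitting $\log(|\mathcal A|\pi_x)=\log(\pi_x/\pi_{\bar x})+\log(|\mathcal A|\pi_{\bar x})$ gives
\[
\tfrac12\big(R(x)+R(x')\big)-R(\bar x)=\frac{I(x)+I(x')}{2(1-\gamma)^2}.
\]
By joint convexity of relative entropy, data processing and the chain rule for trajectories,
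\[
\KL\big((1-\gamma)x\,\|\,(1-\gamma)\bar x\big)\le(1-\gamma)\sum_{t\ge0}\gamma^t\sum_{j\le t}\E_{\pi_x}\KL\big(\pi_x(\cdot|s_j)\|\pi_{\bar x}(\cdot|s_j)\big)=I(x).
\]
Pinsker's inequality yields $I(x)\ge\frac18(1-\gamma)^2\|x-x'\|^2$. The same bound holds for $I(x')$, which proves (H2).
\end{proof}

The regularizer produces a gap when $x$ and $x'$ are far apart. When they are close, repairing the constraint $y$ also moves the constraints near $y$. The first penalty detects this movement through one margin per cell and scale.

\begin{lemma}\label{lem:cover}
Under (H1), for every $\rho\ge\eta$ there is a penalty of radius $\rho$ and height
\[
512\sum_{l\ge0:\ 2^l\eta<\rho}N\big(2^{l-1}\eta/\rho\big),
\]
provided that this sum is finite.
\end{lemma}
\begin{proof}
For each scale $t=2^l\eta<\rho$, fix a partition attaining $N(t/(2\rho))$. For each of its cells $Q$ put
\[
\lambda^{t,Q}_E(x)=\max_{z\in E\cap Q}\Big(1+\frac{g_z(x)}{4t}\Big)_+\in[0,1],
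\]
where an empty maximum is $0$. Let $\Psi_E=512\sum_{t,Q}(\lambda_E^{t,Q})^2$. Every term is regular, and the height is as stated.

Consider a cut with $\|x-x'\|\le\rho$. Since $\eta<\Delta(y)\le\rho$, some scale satisfies $t<\Delta(y)\le2t$. Let $Q$ be the cell of $y$ at that scale, and write
\[
\lambda=\lambda_E^{t,Q}(x),\qquad\lambda'=\lambda^{t,Q}_{E\cup\{y\}}(x'),\qquad\bar\lambda=\lambda_E^{t,Q}(\bar x).
\]
From $g_y(x')>-\Delta(y)\ge-2t$ we get $\lambda'\ge1/2$. Every $z\in Q$ has $\Delta(z)\ge t/2$, so $g_z(\bar x)\le g_z(x)-t/4$. Hence $\bar\lambda\le(\lambda-1/16)_+$. If $\bar\lambda=0$, then $\lambda'-\bar\lambda\ge1/2$. Otherwise $\lambda-\bar\lambda\ge1/16$. Since $\lambda+\lambda'\ge2\bar\lambda$, in both cases
\[
\tfrac12(\lambda^2+\lambda'^2)-\bar\lambda^2=\tfrac12(\lambda-\bar\lambda)^2+\tfrac12(\lambda'-\bar\lambda)^2+\bar\lambda(\lambda+\lambda'-2\bar\lambda)\ge\tfrac1{512}.\qedhere
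\]
\end{proof}

To exploit higher smoothness, we must approximate $\Delta$ on a cell by a polynomial instead of a constant. Fix a set $Q$ of indices, vectors $\psi_z\in\R^q$ with $|\psi_z|\le1$ for $z\in Q$, and numbers $t>0$ and $\kappa\ge1$. For $x\in\F(E)$ and $z\in E$ put $\sigma_z(x)=1-g_z(x)/t\ge1$, and define
\begin{equation}\label{eq:local}
v_E(x)=\max_{w\ge0}\Big\{\log\det\Big(I+\kappa^2\sum_{z\in E\cap Q}w_z\frac{\psi_z\psi_z^\top}{\sigma_z(x)^2}\Big)-\sum_{z\in E\cap Q}w_z\Big\}.
\end{equation}

\begin{lemma}\label{lem:local}
Assume (H1).\\
\textup{(i)} The family $v$ is regular and $v_E\le2q\log\kappa$. If $\sigma_z(x)\ge\kappa$ for all $z\in E\cap Q$, then $v_E(x)=0$.\\
\textup{(ii)} Consider a cut with $y\in Q$ and $\Delta(y)\ge t$. Suppose that some $\theta\in\R^q$ satisfies
\[
|\theta|\le\frac\kappa{32},\qquad\Big|\frac{\Delta(z)}t-\psi_z^\top\theta\Big|\le\frac1{32\sqrt q}\quad\forall z\in Q.
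\]
Then $G[v]\ge2^{-12}$.
\end{lemma}
\begin{proof}
(i) By the Cauchy--Binet formula, the determinant is a polynomial with nonnegative coefficients in the numbers $w_z\sigma_z^{-2}$. For fixed $w$, its logarithm is thus a convex nondecreasing function of the variables $-2\log\sigma_z(x)$, which are convex in $x$. So $v_E$ is convex. Nonnegativity and monotonicity in $E$ follow by taking zero weights.

Let $\bar w=\sum_zw_z$. The inequality of arithmetic and geometric means bounds the log-determinant by $q\log(1+\kappa^2\bar w/q)\le2q\log\kappa+\bar w$. The first expression also shows that the maximum is attained. If all $\sigma_z\ge\kappa$, the bound improves to $q\log(1+\bar w/q)\le\bar w$.

(ii) Let $w$ be optimal for $v_E(\bar x)$. Put $\bar\sigma_z=\sigma_z(\bar x)$, $\phi_z=\kappa\psi_z/\bar\sigma_z$ and $\Omega=I+\sum_zw_z\phi_z\phi_z^\top$. Optimality gives $\phi_z^\top\Omega^{-1}\phi_z=1$ whenever $w_z>0$. Therefore $\sum_zw_z=\operatorname{tr}(I-\Omega^{-1})\le q$. By the convexity just noted, for all real numbers $\xi_z$,
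\begin{equation}\label{eq:tangent}
\log\det\Big(I+\sum_zw_ze^{\xi_z}\phi_z\phi_z^\top\Big)\ge\log\det\Omega+\sum_zw_z\xi_z.
\end{equation}
Write $\sigma_z(x)=\bar\sigma_z(1-\omega_z)$ and $\sigma_z(x')=\bar\sigma_z(1+\omega_z)$. Then $|\omega_z|<1$ and $\Delta(z)/t=2\omega_z\bar\sigma_z$.

At $x$, use the weights $w$. From \eqref{eq:tangent} and the inequality $-\log(1-\omega)\ge\omega+\omega^2/4$ on $(-1,1)$,
\[
v_E(x)\ge v_E(\bar x)+\sum_zw_z\big(2\omega_z+\tfrac12\omega_z^2\big).
\]
At $x'$, use the weights $w_ze^{-2\omega_z}(1+\omega_z)^2\le w_z$. They produce the matrix
\[
\Omega'=I+\sum_zw_ze^{-2\omega_z}\phi_z\phi_z^\top\preceq e^2\Omega.
\]
Give the new index $y\notin E$ weight $0$ or $1$, whichever is better. With $\ell=\kappa^2\psi_y^\top\Omega'^{-1}\psi_y/\sigma_y(x')^2$, the determinant lemma and \eqref{eq:tangent} give
\[
v_{E\cup\{y\}}(x')\ge v_E(\bar x)-2\sum_zw_z\omega_z+\big(\log(1+\ell)-1\big)_+.
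\]
Adding the two estimates, we obtain
\begin{equation}\label{eq:gap}
2G[v]\ge\tfrac12\sum_zw_z\omega_z^2+\big(\log(1+\ell)-1\big)_+.
\end{equation}

Suppose that $G[v]<2^{-12}$. Then $\sum_zw_z\omega_z^2<1/1024$, and so
\[
\frac{\theta^\top\Omega\theta}{\kappa^2}\le\frac1{1024}+\sum_zw_z\Big(2|\omega_z|+\frac1{32\sqrt q}\Big)^2\le\frac{1+8+2}{1024}.
\]
On the other hand, $\sigma_y(x')\le1+\Delta(y)/t\le2\Delta(y)/t$ and $\psi_y^\top\theta\ge\frac{31}{32}\Delta(y)/t$. By the Cauchy--Schwarz inequality,
\[
\ell\ge\frac{\kappa^2(\psi_y^\top\theta)^2}{\sigma_y(x')^2\,e^2\,\theta^\top\Omega\theta}\ge\Big(\frac{31}{64}\Big)^2\frac{1024}{11e^2}>2.
\]
Now \eqref{eq:gap} gives $2G[v]\ge\log3-1>2^{-11}$, a contradiction.
\end{proof}

Summing \eqref{eq:local} over all cells would lose a logarithmic factor, since a steep polynomial requires a large $\kappa$. The next lemma avoids this loss. Where $\Delta$ is steep, every nearly active constraint lies in a thin sublevel set of $|\Delta|$, so only a small fraction of the cells has to be charged.

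We use the multivariate Remez inequality of \citet{bg}. If $f$ is a polynomial of degree at most $p$, $B\subset\R^m$ is a convex body, and $Z\subset B$ has positive volume, then
\begin{equation}\label{eq:remez}
\sup_B|f|\le\Big(\frac{4m\operatorname{vol}B}{\operatorname{vol}Z}\Big)^p\sup_Z|f|.
\end{equation}

\begin{lemma}\label{lem:smooth}
Assume (H1) and let the constraints be $\alpha$-smooth. For every $\rho\ge\eta$ there is a penalty of radius $\rho$ and height $C(\rho/\eta)^{m/\alpha}$.
\end{lemma}
\begin{proof}
If $\alpha\le1$, a grid gives $N(\epsilon)\le2^m\epsilon^{-m/\alpha}$ for $\epsilon\le1$, and Lemma~\ref{lem:cover} applies. So let $\alpha>1$. Then $p\ge1$, and we put $q=\binom{m+p}m$. Choose $C_0\ge1$ such that every function in $\Hol$ differs at $z$ from its degree-$p$ Taylor polynomial at $z_0$ by at most $C_0\|z-z_0\|_\infty^\alpha$.

\emph{Construction.} For each scale $t=2^l\eta<\rho$, let $h=h_t$ be the largest power of $1/2$ with
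\begin{equation}\label{eq:h}
C_0\rho h^\alpha\le\frac t{32\sqrt q}.
\end{equation}
Then $h^{-m}\le C(\rho/t)^{m/\alpha}$. Partition $[0,1]^m$ into dyadic \emph{cells} of side $h$. On a cell $Q$ with center $z_Q$ put
\[
\psi_z=q^{-1/2}\Big(\big((z-z_Q)/h\big)^\beta\Big)_{|\beta|\le p}.
\]
For $b\in\{1,2,4,\dots,1/h\}$, let $v^{t,b,Q}$ be the family \eqref{eq:local} with $\kappa=qb^\alpha$. Group the cells into dyadic \emph{blocks} $B$ of side $bh$. Let $k_b=\lceil Ab^{m-1/p}\rceil$, where $A\ge1$ depends only on $m,\alpha$ and is fixed below. Define
\[
\Sigma_E^{t,b,B}=\max_{|\mathcal I|\le k_b}\ \sum_{Q\in\mathcal I}v_E^{t,b,Q},\qquad\Psi_E=2^{12}\sum_{t,b,B}\Sigma_E^{t,b,B},
\]
where $\mathcal I$ ranges over sets of cells in $B$. All these families are regular. By Lemma~\ref{lem:local}(i),
\[
\Psi_E\le2^{12}\sum_{t,b}(bh_t)^{-m}k_b\,2q\log(qb^\alpha)\le C\sum_th_t^{-m}\sum_bb^{-1/p}\log(qb^\alpha)\le C(\rho/\eta)^{m/\alpha}.
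\]

\emph{One cell has a gap.} Consider a cut with $\|x-x'\|\le\rho$, and extend $\Delta$ to a function in $\rho\Hol$. Take the scale with $t<\Delta(y)\le2t$ and the cell $Q$ containing $y$. Let $f$ be the Taylor polynomial of $\Delta/t$ at $z_Q$, and write $f(z)=\psi_z^\top\theta$ on $Q$. By \eqref{eq:h},
\[
|f-\Delta/t|\le\frac1{32\sqrt q}\ \text{ on }Q,\qquad|\theta|\le\frac{q\rho}t\le\frac{qh^{-\alpha}}{32}.
\]
Hence there is a least $b\in\{1,2,\dots,1/h\}$, among the powers of two, with $|\theta|\le qb^\alpha/32$. Lemma~\ref{lem:local}(ii) gives $G[v^{t,b,Q}]\ge2^{-12}$.

\emph{Few cells are charged at the midpoint.} Let $B$ be the block of side $bh$ containing $Q$. Let $\mathcal I$ consist of $Q$ and all cells $Q'\subset B$ with $v_E^{t,b,Q'}(\bar x)>0$. We claim that $|\mathcal I|\le Cb^{m-1/p}$, with $C$ independent of $A$. Since $|\mathcal I|\le b^m$, we may assume that $b$ exceeds a large constant.

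Minimality of $b$ gives $|\theta|\ge cb^\alpha$. Let $\theta'$ be $\theta$ without its constant coefficient. From $|f(y)|\le3$ we get $|\theta|\le3\sqrt q+(1+\sqrt q)|\theta'|$, and so $|\theta'|\ge cb^\alpha$.

In the variable $(z-z_Q)/(bh)$, the block $B$ is a unit cube containing the origin, and every nonconstant coefficient of $f$ is multiplied by at least $b$. Norms on polynomials of degree at most $p$ are equivalent, uniformly over such cubes. With $F=\sup_B|f|$, this shows that $F\ge cb^{\alpha+1}$ and that $f$ varies by at most $CF/b$ on each cell of $B$.

Let $Q'\in\mathcal I\setminus\{Q\}$. By Lemma~\ref{lem:local}(i), it contains some $z\in E$ with $\sigma_z(\bar x)<qb^\alpha$. Since $\sigma_z(x)$ and $\sigma_z(x')$ are positive,
\[
|\Delta(z)|/t=|\sigma_z(x')-\sigma_z(x)|\le2\sigma_z(\bar x)<2qb^\alpha.
\]
By \eqref{eq:h}, $|f-\Delta/t|\le b^\alpha$ on $B$. Thus $|f(z)|\le3qb^\alpha\le CF/b$, and so $|f|\le CF/b$ on all of $Q'$. By \eqref{eq:remez}, such cells fill at most a fraction $Cb^{-1/p}$ of $B$. This proves the claim.

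Fix $A$ so large that the claim gives $|\mathcal I|\le k_b$. Then $\Sigma^{t,b,B}$ equals the sum over $\mathcal I$ at $\bar x$, and it is at least that sum at $x$ and at $x'$. Hence $G[\Sigma^{t,b,B}]\ge G[v^{t,b,Q}]\ge2^{-12}$, so $G[\Psi]\ge1$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} with any penalty of radius $\rho$ and height $\bar\Psi$ returns an $\eta$-feasible point $\hat x$ with
\begin{equation}\label{eq:value}
J(\hat x)+K\delta\ \ge\ \sup\{J(x):x\in\F(E_K),\ R(x)\le D\}\ \ge\ J^\star.
\end{equation}
The penalty can be chosen so that the following bounds hold.
\begin{enumerate}
\item[\textup{(a)}] Without further assumptions, $K\le2+8D/\eta^2$. More generally, for any $\rho\ge\eta$,
\[
K\le2+\frac{8D}{\rho^2}+512\sum_{l\ge0:\ 2^l\eta<\rho}N\big(2^{l-1}\eta/\rho\big).
\]
\item[\textup{(b)}] If the constraints are $\alpha$-smooth and $\eta^2\le D$, then
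\[
K\le C\big(D/\eta^2\big)^{m/(m+2\alpha)}.
\]
\item[\textup{(c)}] Let $\psi_y\in\R^q$ with $|\psi_y|\le1$. Suppose that for all $x,x'$ there is a vector $\vartheta$ with $|\vartheta|\le M\|x-x'\|$ and $\sup_y|\Delta(y)-\psi_y^\top\vartheta|\le\eta\|x-x'\|/(32\sqrt{qD})$. Then
\[
K\le10+2^{13}q\log\big(1+32M\sqrt D/\eta\big).
\]
\end{enumerate}
For every feasible SI-safe RL model with $2\le|\mathcal A|<\infty$, one may take $D=\log|\mathcal A|/(1-\gamma)^3$.
\end{theorem}
\begin{proof}
Every cut satisfies $G[\Phi]\ge1$. Indeed, both summands of $\Phi$ have nonnegative gap. The gap of $8R/\rho^2$ is at least $1$ if $\|x-x'\|\ge\rho$, by (H2), and the gap of $\Psi$ is at least $1$ otherwise.

Put $U_k=W(E_k,k-1)$. Then $U_0=-\infty$, because $\Phi\ge0$. The deletion rule gives $U_{k+1}=W(\bar E_{k+1},k)$. Iteration $k$ has three possible outcomes.

If $P(E_k,k)$ is infeasible, then $U_{k+1}=-\infty$. If $x_k$ is accepted, then $U_{k+1}=W(E_k,k)\le J(x_k)+\delta$.

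If $x_k$ is rejected, let $x'$ be any feasible point of $P(\bar E_{k+1},k)$. It is also feasible for $P(E_k,k)$, so $J(x_k)\ge J(x')-\delta$. The tuple $(E_k,x_k,y_{k+1},x')$ is a cut, so its midpoint satisfies $\Phi_{E_k}(\bar x)\le k-1$. Therefore $U_k\ge J(\bar x)\ge J(x')-\delta/2$. Taking the supremum over $x'$ gives
\begin{equation}\label{eq:reject}
U_{k+1}\le U_k+\delta/2,
\end{equation}
which also holds if no such $x'$ exists.

Since $K-1\ge8D/\rho^2+\bar\Psi$, the value $U_K$ is at least the supremum in \eqref{eq:value}. By (H2), this is at least $J^\star>-\infty$. By \eqref{eq:reject}, rejections preserve the value $-\infty$. Hence some iteration is not a rejection, and the last such iteration is an acceptance. Applying \eqref{eq:reject} to the iterations after it gives $U_K\le J(\hat x)+K\delta$. This proves \eqref{eq:value}.

Part (a) follows from Lemma~\ref{lem:cover}, whose sum is empty when $\rho=\eta$. For (b), use Lemma~\ref{lem:smooth} with $\rho=\eta(D/\eta^2)^{\alpha/(m+2\alpha)}$. Then both $D/\rho^2$ and $(\rho/\eta)^{m/\alpha}$ equal $(D/\eta^2)^{m/(m+2\alpha)}$. For (c), take $\rho=\sqrt D$ and $\Psi=2^{12}v$, with $Q=Y$, $t=\eta$ and $\kappa=1+32M\sqrt D/\eta$. Lemma~\ref{lem:local} applies with $\theta=\vartheta/\eta$.
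\end{proof}

\begin{remark}
The unmodified EPO does not satisfy (b). Take one state, actions $\{0,1\}$, $\gamma=1/2$, $r=c_y=\mathbf 1\{a=1\}$, and $u_y=y$ on $Y=[0,1]$. Starting from $E_0=\{1\}$, the detector may return $1-2\eta,1-4\eta,\dots$, so EPO takes about $1/(2\eta)$ iterations. Here $N\equiv1$, and (a) gives $O(\log(1/\eta))$ iterations for BEPO.
\end{remark}

When the objective itself is curved, as in entropy-regularized RL or in the setting of \citet{oustry}, the exponent can be halved.

\begin{corollary}\label{cor:strong}
Assume (H1), $\alpha$-smooth constraints, exact subproblem solutions, and that an optimum $x^\star$ exists. Suppose that $\tau,\Lambda>0$ satisfy, for all $x,x'$,
\[
J(\bar x)\ge\tfrac12\big(J(x)+J(x')\big)+\tfrac\tau8\|x-x'\|^2,\qquad J(x)\le J^\star+\Lambda\sup_y\,(g_y(x))_+.
\]
Let $\eta<\Lambda/\tau$. Then BEPO, restarted with halving detector tolerances, finds an $\eta$-feasible point with $J\ge J^\star$ in at most $C(\Lambda/(\tau\eta))^{m/(m+2\alpha)}$ iterations in total.
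\end{corollary}

The second condition holds if an optimal multiplier has total mass at most $\Lambda$. It also follows from a Slater point $x^\circ$ with margin $\varsigma$, by mixing $x$ with $x^\circ$, whenever $\Lambda\ge(J^\star-J(x^\circ))/\varsigma$.

\begin{proof}
Apply both conditions to the midpoint of $x$ and $x^\star$, whose violation is at most $\|x-x^\star\|/2$. This gives
\[
J(x)-J^\star\le\Lambda\|x-x^\star\|-\tfrac\tau4\|x-x^\star\|^2\le\Lambda^2/\tau.
\]
Let $n=\lceil\log_2(\Lambda/(\tau\eta))\rceil$, $\eta_j=2^{n-j}\eta$ and $\X_1=\X$. We maintain $x^\star\in\X_j$ and $J_j:=\sup_{\X_j}J\le J^\star+2\Lambda\eta_j$. Both hold for $j=1$.

In phase $j\le n$, run Algorithm~\ref{alg} on $\X_j$ with tolerance $\eta_j$, $R=(J_j-J)/\tau$ and $D=2\Lambda\eta_j/\tau\ge\eta_j^2$. Every point with $J\ge J^\star$ has $R\le D$, so (H2) holds. Let $\X_{j+1}=\X_j\cap\F(E_K)$. By \eqref{eq:value},
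\[
J^\star\le J_{j+1}\le J(\hat x)\le J^\star+\Lambda\eta_j=J^\star+2\Lambda\eta_{j+1}.
\]
Phase $j$ takes at most $C(\Lambda/(\tau\eta_j))^{m/(m+2\alpha)}$ iterations. These bounds form a geometric series.
\end{proof}

Finally, we show that Theorem~\ref{thm:main}(b) cannot be improved.

\begin{theorem}\label{thm:lower}
Let $2\le|\mathcal A|<\infty$, $\gamma\in[1/2,1)$ and $D=\log|\mathcal A|/(1-\gamma)^3$. For all sufficiently small $\eta$ there is a feasible finite-state model with $Y=[0,1]^m$, $\alpha$-smooth costs, $0\le r\le1$ and $u\equiv0$, for which the following hold with $K_0=c(D/\eta^2)^{m/(m+2\alpha)}$.
\begin{enumerate}
\item[\textup{(a)}] If $|E|\le K_0$, the value of $P(E)$ exceeds the return of every $\eta$-feasible policy by at least $1/(32(1-\gamma))$. In particular, no solution of $P(E)$ is $\eta$-feasible.
\item[\textup{(b)}] Consider a deterministic algorithm that knows everything except $u$. A query either reads one threshold, or calls the detector and sees the returned index with its threshold. Suppose that, for every valid detector and every $u\ge0$ with $(1-\gamma)u\in\Hol$, the output is $\eta$-feasible and has return greater than $J^\star-1/(32(1-\gamma))$. Then the algorithm makes more than $K_0$ queries when $u\equiv0$.
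\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Parameters.} Put $T=\lceil1/(1-\gamma)\rceil\ge2$, $\nu=\lfloor T\log_3|\mathcal A|\rfloor\ge1$ and $\Gamma=\gamma^T/(1-\gamma)$. Then $\Gamma\ge1/(8(1-\gamma))$ and $\nu\Gamma^2\ge D/141$.

Place rescaled copies of a fixed smooth bump in a grid of side $1/\lceil n^{1/m}\rceil$. For every $n$, this gives $n$ nonnegative functions with disjoint supports and common maximum $\chi_{\max}=c_0n^{-\alpha/m}$, whose combinations with coefficients in $[-2,2]$ lie in $\Hol$. Here $c_0>0$ depends only on $m$ and $\alpha$. Choose
\[
n^\star=(c_0^2\nu\Gamma^2/\eta^2)^{m/(m+2\alpha)},\qquad d=\lfloor n^\star/\nu\rfloor,\qquad n=\nu d.
\]
For small $\eta$ we have $d\ge64$ and $n\ge n^\star/2$, so $K_0\le n/384$ for a suitable $c$. The inequality $n\le n^\star$ is equivalent to
\begin{equation}\label{eq:eta}
\eta\le\Gamma\chi_{\max}/\sqrt d.
\end{equation}
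Label the bumps $\chi_{ji}$, with $j\le\nu$ and $i\le d$.

\emph{The model.} The initial state is a uniform array of signs $\xi\in\{\pm1\}^{\nu\times d}$. The state records $\xi$ and the actions taken so far, and it becomes absorbing after $T$ steps. A fixed surjection $\mathcal A^T\to\{-1,0,1\}^\nu$ turns the actions into a vector $\zeta$. A stationary policy can thus realize any map $\xi\mapsto\zeta$. Rewards and costs vanish before absorption. Afterwards they are
\[
r=\frac1\nu\sum_j|\zeta_j|,\qquad c_y=\sum_{j,i}\chi_{ji}(y)\Big(\frac{8|\zeta_j|}{\sqrt d}-\zeta_j\xi_{ji}\Big).
\]
The costs are $\alpha$-smooth, and $\zeta\equiv0$ is feasible.

\emph{Nearly feasible policies have small return.} For an $\eta$-feasible policy, the constraint at the peak of $\chi_{ji}$ and \eqref{eq:eta} give
\[
\frac{8\,\E|\zeta_j|}{\sqrt d}-\E[\zeta_j\xi_{ji}]\le\frac1{\sqrt d}.
\]
Average over $i$ and use $\E[\zeta_j\sum_i\xi_{ji}]\le\sqrt d$. This yields $\E|\zeta_j|\le1/4$, so the return is at most $\Gamma/4$.

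\emph{Small working sets allow large return.} Let $|E|\le n/384$, and let $I_j$ be the set of $i$ for which $\chi_{ji}$ is nonzero somewhere on $E$. Since $\sum_j|I_j|\le|E|$, at least half of the $j$ satisfy $|I_j|\le d/192$. For these $j$ put $\zeta_j=\operatorname{sign}\sum_{i\in I_j}\xi_{ji}$, with $\operatorname{sign}0=1$. For the others put $\zeta_j=0$. This policy $\pi_E$ has return at least $\Gamma/2$.

A sum $Z$ of $k\ge1$ independent signs satisfies $\E|Z|\ge(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge\sqrt{k/3}$. By symmetry, for $j$ of the first kind and $i\in I_j$,
\[
\E[\zeta_j\xi_{ji}]\ge(3|I_j|)^{-1/2}\ge8/\sqrt d.
\]
So the expected coefficient of $\chi_{ji}$ is nonpositive for every $j$ and every $i\in I_j$. Hence $\pi_E$ is feasible for $P(E)$. As $\Gamma/4\ge1/(32(1-\gamma))$, this proves (a).

For (b), suppose that at most $K_0$ queries are made when $u\equiv0$, and let $E$ be the set of indices seen. Define $u'=2\Gamma\sum_j\sum_{i\notin I_j}\chi_{ji}$. Then $u'\ge0$, $u'=0$ on $E$, and $(1-\gamma)u'\in\Hol$. Every answer remains valid for $u'$, so the algorithm can be led to the same output under $u'$. That output is $\eta$-feasible for $u\equiv0$, so its return is at most $\Gamma/4$. But $\pi_E$ is feasible for $u'$ and has return at least $\Gamma/2$, a contradiction.
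\end{proof}

\subsection{Practical Implementations}\label{sec:practice}

\paragraph{The subproblem.}
With the penalty of Lemma~\ref{lem:cover}, introduce a variable $\lambda_{t,Q}\in[0,1]$ for each cell that meets $E$. Then $P(E,k)$ maximizes $J(x)$ subject to
\[
g_z(x)+4t(1-\lambda_{t,Q})\le0\quad(z\in E\cap Q),\qquad\frac{8R(x)}{\rho^2}+512\sum_{t,Q}\lambda_{t,Q}^2\le k,
\]
and $x\in\F(E)$. This is a constrained MDP with adjustable safety margins. For the penalty of Lemma~\ref{lem:smooth}, Lagrangian duality in the matrix $X^2$ gives
\[
v_E(x)=\min\big\{\operatorname{tr}X^2-2\log\det X-q:\ X\succ0,\ \kappa|X\psi_z|\le\sigma_z(x)\ \ \forall z\in E\cap Q\big\},
\]
and a sum of largest terms can be expressed by linear inequalities. In both cases the program is convex, and the policy part of its Lagrangian is an entropy-regularized MDP.

When multipliers exist for $P(\bar E_{k+1},k)$, deleting each index whose multipliers all vanish leaves the dual bound, and hence the value, unchanged. The deletion rule of EPO is therefore allowed, at the price of a second solve.

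\paragraph{Continuous actions.}
Suppose that $\mathcal S\times\mathcal A$ is a bounded subset of a Euclidean space and that $c_y$ is Lipschitz in $(s,a)$, uniformly in $y$. Partition $\mathcal S\times\mathcal A$ into sets $Z_1,\dots,Z_n$ on which every $c_y$ varies by at most $(1-\gamma)\eta/4$, and pick $(s_i,a_i)\in Z_i$. Put
\[
\tilde g_y(x)=\sum_ix(Z_i)c_y(s_i,a_i)-u_y-\eta/4,\qquad\|x-x'\|=\sum_i|x(Z_i)-x'(Z_i)|.
\]
Then $g_y-\eta/2\le\tilde g_y\le g_y$, and the new constraints inherit the smoothness of the costs. Let $R(x)$ be $(1-\gamma)^{-2}$ times the relative entropy of $((1-\gamma)x(Z_i))_i$ with respect to the uniform distribution. By Pinsker's inequality, (H1) and (H2) hold for $\tilde g$ with $D=(1-\gamma)^{-2}\log n$. For fixed $\gamma$, this is $O(\log(1/\eta))$.

Run BEPO on $\tilde g$ with tolerance $\eta/2$, but keep the original detector. Each returned index has $\tilde g_y>\eta/2$, which is all that the proof of \eqref{eq:value} asks of the detector. The output is thus $\eta$-feasible for \eqref{eq:problem} and has return at least $J^\star-K\delta$.

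\section{Benchmark Examples}

We evaluate the bounds for the cost functions of the two tasks in \citet{epo}, placed in the discounted model \eqref{eq:problem} with fixed $\gamma$ and feasible thresholds. Both tasks have continuous actions, so we use Section~\ref{sec:practice} with $D=O(\log(1/\eta))$. We report no numerical experiments.

\subsection{Ship Route Planning}

The cost $c_y(s)=e^{-15|y-s|}$ on the unit square is Lipschitz in both variables. Theorem~\ref{thm:main}(b) with $m=2$ and $\alpha=1$ gives $K=O(\eta^{-1}\sqrt{\log(1/\eta)})$. The EPO bound and the packing bound are both of order $\eta^{-2}$.

\subsection{Agricultural Aerial Application}

Written for an upper-bound constraint, the cost is $c_y(s)=-1/(1+|y-s|^2)$ on $[0,20]\times[0,2]$. Since $|y-s|^2\le404$,
\[
c_y(s)=-\frac1{405}\sum_{j\ge0}\Big(\frac{404-|y-s|^2}{405}\Big)^j.
\]
Keeping $n$ terms leaves an error of at most $(404/405)^n$. The truncated sum is a polynomial in $y$ with $q=O(n^2)$ coefficients of size $e^{O(n)}$. Theorem~\ref{thm:main}(c) therefore applies with $n=O(\log(1/\eta))$ and $M=e^{O(n)}$, and it gives $K=O(\log^3(1/\eta))$.

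\section{Conclusion}

A growing budget on entropy and safety margins gives an exchange method that attains the optimal return, with violation at most $\eta$, under assumptions on the model and the subproblem solver alone. For finite action sets and $\alpha$-smooth costs, the worst-case number of iterations for small $\eta$ is
\[
\Theta\left(\left(\frac{\log|\mathcal A|}{(1-\gamma)^3\eta^2}\right)^{m/(m+2\alpha)}\right).
\]
The result counts subproblem solves and detector calls. It does not bound the number of samples or cover restricted nonconvex policy classes, and the constants have not been optimized.

\end{document}
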